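# Order-Optimal Coefficients for the Karhunen–Loève Sampler of Linear SDEs with Sectorial Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The Karhunen–Loève sampler for a linear stochastic differential equation applies $m$ trigonometric matrix functions of the drift to independent Gaussian vectors. Its worst-case mean square error has order $1/m$. We ask how accurate the same matrix functions can be when the random vectors are chosen freely, but without knowledge of the drift.

Let the noise be expanded on $[0,1]$ and the solution sampled at a fixed time $t<1$. Consider all drifts with numerical range in a left sector of half-angle $\alpha<\pi/2$, and noise matrices of unit Frobenius norm. We prove that the smallest worst-case mean square error has exact order $m^{-(3-2\alpha/\pi)}$, as does the smallest worst-case weak error of the second moment. Correlated Gaussian vectors attain this order. It is faster than that of any orthogonal expansion of the noise in $m$ sinusoids or in polynomials of degree below $m$. At $t=1$ exactly one power of $m$ is lost.

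The full gain requires large coefficients. If their total variance per noise component is at most $V\ge m$, the optimal order for $t<1$ is $m^{-1}\min(m,\log V)^{-(2-2\alpha/\pi)}$.

## 1 Introduction

Monte Carlo methods for inference and uncertainty quantification often need many samples of a linear stochastic differential equation (SDE)

$$dX_s=LX_s\,ds+B\,dW_s,\qquad L\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times d}.\tag{1.1}$$

We take $X_0$ to be deterministic. When (1.1) discretizes a parabolic equation, $L$ is typically sectorial and its norm grows as the mesh is refined. Error bounds should therefore be uniform in $L$.

Koskela and Relton [9] sample (1.1) through the Karhunen–Loève expansion of $W$ on $[0,1]$. Fix $0<t\le1$ and put

$$\lambda_k=(k-\tfrac12)\pi,\qquad \varphi_k(z)=\int_0^te^{(t-s)z}\cos(\lambda_ks)\,ds,\qquad Z_k=\sqrt2\int_0^1\cos(\lambda_ks)\,dW_s.$$

The $Z_k$ are independent standard Gaussian vectors, and

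$$X_t=e^{tL}X_0+\sqrt2\sum_{k\ge1}\varphi_k(L)BZ_k.\tag{1.2}$$

They keep the first $m$ terms and evaluate the sum with one matrix exponential or one Sylvester equation. For negative semidefinite $L$ they bound the mean square error and the weak error of the second moment by $O(1/m)$.

Their evaluation schemes accept any vectors in place of the $Z_k$. The $Z_k$ are designed to approximate $W$, whereas the target is $X_t$. Our goal is to find the best accuracy of

$$\widehat X=e^{tL}X_0+\sqrt2\sum_{k\in\mathcal K}\varphi_k(L)BY_k,\tag{1.3}$$

where the random vectors $Y_k$ are chosen before $L$ and $B$ are known. For $\mathcal K=\{1,\dots,m\}$, symmetric negative semidefinite $L$ and $\|B\|_F\le1$, we obtain the following exact orders of the worst-case mean square error.

| Coefficients | $t<1$ | $t=1$ |
|---|---|---|
| $Y_k=Z_k$ | $m^{-1}$ | $m^{-1}$ |
| Best with no more total variance than the $Z_k$ | $(m\log^2m)^{-1}$ | $(m\log m)^{-1}$ |
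| Best without restriction | $m^{-3}$ | $m^{-2}$ |

Theorem 7 gives the dependence on the sector angle, the variance and $\|L\|$. The results concern one fixed time. For whole Ornstein–Uhlenbeck paths, the series (1.2) is already rate optimal [10].

The closest earlier idea is the reweighting of Predescu and Doll [12]. They add the variances of discarded Fourier modes to retained modes, and report cubic convergence of path integrals for a fixed smooth potential. That is a weak rate for a single problem, while our bounds include the strong error and are uniform in the stiffness. Another approach is to change the orthogonal basis, as in the polynomial expansion of Foster, Lyons and Oberhauser [7]. Proposition 9 shows that polynomial and trigonometric truncations cannot pass order $m^{-2}$ uniformly in $L$.

Our construction uses rational approximation with one repeated pole, a classical device for the exponential [2]. The exponent $2-2\alpha/\pi$ is the one in Szegő's Markov inequality at a corner [14]. The variance trade-off is analogous to the energy cost of superoscillations [6] and to the stability barriers in [1, 11]. We know of no earlier determination of the optimal error of (1.3).

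Section 2 contains the deterministic approximation results. Section 3 defines the method and gives matching error bounds. We discuss evaluation in Section 4, apply the method to a heat equation in Section 5, and conclude in Section 6. The longer proofs are in the appendix.

## 2 Deterministic approximation of the trigonometric $\varphi$ functions

Fix $\alpha\in[0,\pi/2)$ and define

$$S=\{0\}\cup\{z:|\arg(-z)|\le\alpha\},\qquad 
\gamma=\begin{cases}2-2\alpha/\pi,&t<1,\\ 1-2\alpha/\pi,&t=1.\end{cases}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $t$ and $\alpha$ and may change between occurrences. With $\kappa=\frac12\cos\alpha$ we have

$$|z\pm i\lambda|\ge\kappa(|z|+\lambda),\qquad |e^{tz}|\le e^{-2\kappa t|z|}\qquad(z\in S,\ \lambda\ge0).\tag{2.1}$$

We will show that, on $S$, a short block of the $\varphi_k$ reproduces functions $\varphi_j$ of much higher frequency.

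### 2.1 Reduction to one pole

Integration gives

$$2\varphi_k(z)=\frac{e^{tz}-e^{i\lambda_kt}}{z-i\lambda_k}+\frac{e^{tz}-e^{-i\lambda_kt}}{z+i\lambda_k}.\tag{2.2}$$

In particular, $|\varphi_k(z)|\le C/(|z|+\lambda_k)$ on $S$.

Put $\rho_\lambda(z)=(z-i\lambda)^{-1}$ and $T_0q(z)=e^{tz}(q(z)-q(-z))$.

- For $t<1$, let $\mathcal I=\{-1,0,1\}$, $T_1q(z)=-q(z)$ and $T_{-1}q(z)=q(-z)$.
- For $t=1$, let $\mathcal I=\{0,1\}$ and $T_1q(z)=-q(z)-q(-z)$.

Since $e^{-i\lambda_k}=-e^{i\lambda_k}$, in both cases (2.2) reads

$$2\varphi_k=\sum_{\nu\in\mathcal I}e^{i\nu t\lambda_k}\,T_\nu\rho_{\lambda_k}.\tag{2.3}$$

The numbers $\omega_\nu=e^{i\nu\pi t}$, $\nu\in\mathcal I$, are distinct. At $t=1$ two terms have merged, so one function must approximate $\rho_\lambda$ on both $S$ and $-S$. This is why $\gamma$ drops there.

Let $\mathcal Q_R$ be the complex span of $(z-i\sigma)^{-1},\dots,(z-i\sigma)^{-R}$.

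**Lemma 1.** *Let $\Sigma$ be $S$ or $-S$ if $t<1$, and $S\cup(-S)$ if $t=1$. Let $R\ge1$, $0<\sigma\le\lambda$ and $\sigma\le\Lambda\le\infty$. There is $q\in\mathcal Q_R$ such that*

$$|\rho_\lambda(z)-q(z)|\le\frac{C}{|z|+\lambda}\exp\Big(-cR\Big(\frac{\sigma}{\min(\lambda,\Lambda)}\Big)^{1/\gamma}\Big)\qquad(z\in\Sigma,\ |z|\le\Lambda).$$

### 2.2 Approximation from a block of frequencies

The next lemma separates the terms of (2.3).

**Lemma 2.** *There is $C_0\ge1$, depending only on $t$, with the following property. For $\mu\in\mathcal I$ and integers $1\le J\le N$, there are polynomials $g_0,\dots,g_{6N-1}$ such that $|g_k(\xi)|\le C_0^J/N$ for $|\xi|\le N$, and*

$$\sum_k g_k(\xi)\,\omega_\nu^k\,p(k)=\delta_{\mu\nu}\,p(\xi)$$

*for all $\nu\in\mathcal I$ and all polynomials $p$ of degree less than $J$.*

Together the two lemmas give the following result.

**Theorem 3.** *There are an integer $K\ge1$ and $\eta\in(0,1/6]$, depending only on $t$ and $\alpha$, for which the following holds. Let positive integers $R,N,\ell$ satisfy $KR\le N\le\eta\ell$. Put $\sigma=\lambda_\ell$ and let $\sigma\le\Lambda\le\infty$. For each $j>\ell$ there is a real combination*

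$$\psi_j=\sum_{k=\ell}^{\ell+6N-1}c_{jk}\varphi_k,\qquad |c_{jk}|\le\frac{(C\ell/N)^R}{\lambda_j},$$

*such that, for $z\in S$ with $|z|\le\Lambda$,*

$$|\varphi_j(z)-\psi_j(z)|\le\frac{C}{|z|+\lambda_j}\exp\Big(-cR\Big(\frac{\sigma}{\min(\lambda_j,\Lambda)}\Big)^{1/\gamma}\Big).\tag{2.4}$$

*The matrix $(c_{jk})$ has rank at most $6R$.*

Thus frequencies near $\sigma$ reproduce all higher frequencies up to a small multiple of $\sigma R^\gamma$.

## 3 Numerical method and its analysis

**Definition 4.** A *sampler* is a formula (1.3) with a finite index set $\mathcal K$. Its coefficients $Y_k$ are centered, square integrable random vectors in $\mathbb R^d$, defined on the probability space of $W$, that do not depend on $L$ or $B$. Its *energy* is $d^{-1}\sum_k\mathbb E\|Y_k\|^2$. Its *strong* and *weak errors* are

$$\sup\mathbb E\|X_t-\widehat X\|^2,\qquad \sup\big|\mathbb E\|X_t\|^2-\mathbb E\|\widehat X\|^2\big|.$$

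The suprema run over all $n$, all $B$ with $\|B\|_F\le1$, and all $L$ with $\|L\|_2\le\Lambda$ and numerical range $\mathcal F(L)\subset S$. We allow $\Lambda=\infty$.

The coefficients need not be Gaussian or linear in $W$, and they may depend on $t$, $\alpha$ and $\Lambda$.

Our method replaces each discarded function $\varphi_j$ by a real combination $\psi_j=\sum_{k\in\mathcal K}c_{jk}\varphi_k$, where $\sum_{j,k}c_{jk}^2<\infty$. Equivalently, it uses the Gaussian coefficients

$$Y_k=Z_k+\sum_{j\notin\mathcal K}c_{jk}Z_j.\tag{3.1}$$

**Lemma 5.** *Suppose that $|\varphi_j-\psi_j|\le\varepsilon_j/\lambda_j$ on $S\cap\{|z|\le\Lambda\}$, with $\varepsilon_j\le C$. Then both errors of (3.1) are at most $C\sum_{j\notin\mathcal K}\varepsilon_j\lambda_j^{-2}$. Its energy is $|\mathcal K|+\sum_{j,k}c_{jk}^2$.*

*Proof.* Independence of the $Z_j$ gives the energy and the identities

$$\mathbb E\|X_t-\widehat X\|^2=2\sum_{j\notin\mathcal K}\|(\varphi_j-\psi_j)(L)B\|_F^2,\tag{3.2}$$

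$$\mathbb E\|X_t\|^2-\mathbb E\|\widehat X\|^2=2\sum_{j\notin\mathcal K}\big(\|\varphi_j(L)B\|_F^2-\|\psi_j(L)B\|_F^2\big).$$

Crouzeix and Palencia [3] proved that $\|f(L)\|_2\le(1+\sqrt2)\max_{\mathcal F(L)}|f|$ for entire $f$. Apply this to $\varphi_j-\psi_j$ and to $\varphi_j$, using $|\varphi_j|\le C/\lambda_j$. Each summand is then at most $C\varepsilon_j\lambda_j^{-2}$ in modulus. ∎

Plain truncation is the case $\psi_j=0$. It has energy $m$ and errors $O(1/m)$. This order is attained at $L=0$, where both errors equal $2\sum_{j>m}\sin^2(\lambda_jt)/\lambda_j^2$.

The following lower bound holds for all samplers. It is proved in the appendix.

**Theorem 6.** *Let $C\le m\le M$, $m\le V\le\infty$ and $CM\le\Lambda\le\infty$. Put $D=M\min(m,\log V)^\gamma$. Suppose that a sampler has energy at most $V$ and at most $m$ indices, all in $\{1,\dots,M\}$. Then both its errors are at least*

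$$\frac cD\exp\big(-C(D/\Lambda)^{1/\gamma}\big).$$

### 3.1 The first $m$ terms

We can now state the main result.

**Theorem 7.** *Let $m\ge C$, $m\le V\le\infty$ and $Cm\le\Lambda\le\infty$. Put*

$$D=m\,\min(m,\log V)^\gamma.$$

*Let $\mathcal E$ be the infimum of either error over samplers with $\mathcal K\subset\{1,\dots,m\}$ and energy at most $V$. Then*

$$\frac cD\exp\big(-C(D/\Lambda)^{1/\gamma}\big)\le\mathcal E\le\frac CD\exp\big(-c(D/\Lambda)^{1/\gamma}\big).$$

*One Gaussian sampler of the form (3.1) satisfies the upper bound for both errors.*

*Proof.* The lower bound is Theorem 6 with $M=m$. For the upper bound, apply Theorem 3 with

$$\ell=\lfloor m/4\rfloor,\qquad N=\lfloor\eta\ell\rfloor,\qquad R=\lfloor c_1\min(m,\log V)\rfloor,$$

and take $\mathcal K=\{1,\dots,2\ell\}$. For small $c_1$ and large $m$ we have $R\ge1$ and $KR\le N$. The energy is at most

$$\frac m2+6N\sum_{j>2\ell}\frac{(C\ell/N)^{2R}}{\lambda_j^2}\le\frac m2+C^R\le\frac V2+\sqrt V\le V.$$

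Since $\sigma R^\gamma$ is comparable to $D$, by (2.4) we may use Lemma 5 with

$$\varepsilon_j=C\exp\big(-c(D/\Lambda)^{1/\gamma}\big)\exp\big(-c(D/\lambda_j)^{1/\gamma}\big).$$

Finally,

$$\sum_j\lambda_j^{-2}\exp\big(-c(D/\lambda_j)^{1/\gamma}\big)\le C\sum_j\min(D^{-2},\lambda_j^{-2})\le\frac CD.\tag{3.3}$$

∎

For $V=\Lambda=\infty$ the optimal order is $m^{-1-\gamma}$. For $V=m$ and $\Lambda=\infty$ it is $1/(m\log^\gamma m)$. Taking $\alpha=0$ gives the table in the introduction.

The theorem also describes the intermediate cases. For $0<p\le1$, a uniform error $O(m^{-1-\gamma p})$ is attainable exactly when $\log V$ grows at least proportionally to $m^p$. With unrestricted energy and finite $\Lambda$, the exponential factor takes effect once $m$ exceeds a multiple of $\Lambda^{1/(1+\gamma)}$. For symmetric drift and $t<1$, this is the cube root of the stiffness.

### 3.2 Choosing the frequencies

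We may also select $m$ terms from a longer expansion.

**Theorem 8.** *Let $C\le m\le M\le e^{c\sqrt m}$ and $\Lambda=\infty$. Consider samplers of unrestricted energy with at most $m$ indices, all in $\{1,\dots,M\}$. The infimum of either error lies between $c/(Mm^\gamma)$ and $C/(Mm^\gamma)$.*

*Proof.* The lower bound is Theorem 6. For the upper bound, put $\ell_r=2^r\lfloor m/4\rfloor$ for $0\le r\le r_*$, where $r_*$ is maximal with $2\ell_{r_*}\le M$. Apply Theorem 3 at each $\ell_r$ with $N=KR$. Take $R=\lceil C_1\log M\rceil$ for $r<r_*$, and $R=\lfloor c_1m\rfloor$ for $r=r_*$.

Let $\mathcal K$ consist of $1,\dots,\ell_0$ and all these blocks. Then

$$|\mathcal K|\le m/4+6Kc_1m+CC_1\log^2M.$$

For fixed $C_1$, choose $c_1$ and the constant in $M\le e^{c\sqrt m}$ small. For large $m$, we then have $|\mathcal K|\le m$, and $N\le\eta\ell_r$ for every block.

Approximate $\varphi_j$, $j\notin\mathcal K$, from the block with the largest $\ell_r<j$. If $r<r_*$, then $\lambda_j\le3\lambda_{\ell_r}$, so (2.4) gives $\varepsilon_j\le CM^{-3}$ when $C_1$ is large. These indices contribute at most $CM^{-3}\le C/(Mm^\gamma)$ in Lemma 5. Since $\ell_{r_*}>M/4$, the remaining indices contribute at most $C/(Mm^\gamma)$ by (3.3). ∎

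At the largest allowed $M$, the error is $O(e^{-c\sqrt m})$. Such rates are familiar from low-rank approximation of Lyapunov equations [8]. Here they are reached using only Karhunen–Loève frequencies.

### 3.3 Comparison with orthogonal expansions

Let $U\subset L^2(0,1)$ have a real orthonormal basis $(u_k)$. The corresponding truncated expansion replaces $dW_s$ by $\sum_k\big(\int_0^1u_k\,dW\big)u_k(s)\,ds$.

**Proposition 9.** *Suppose that $U$ lies in the span of $N$ exponentials $e^{i\omega s}$ with arbitrary real frequencies, or consists of polynomials of degree below $N$. For some scalar equation with $L<0$ and $B=1$, both errors of the truncated expansion are at least $t/(5\pi^2N^2)$.*

*Proof.* Such exponential sums satisfy $\|u\|_\infty\le\frac{\pi N}2\|u\|_2$ on $[0,1]$. This is [5, Theorem 2.3], with the constant due to Denisov [4]. The inequality extends to polynomials of degree below $N$ by letting the frequencies tend to zero.

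Take $L=-a$ and $f(s)=e^{-a(t-s)}\mathbf 1_{s<t}$. Let $\Pi$ be the orthogonal projection onto $U$. Both errors equal $\|f\|_2^2-\|\Pi f\|_2^2$. Since $\|f\|_1\le1/a$, we have $\|\Pi f\|_2\le\pi N/(2a)$. With $a=\pi^2N^2/t$, the errors are at least

$$\frac1a\Big(\frac{1-e^{-2\pi^2}}2-\frac t4\Big)\ge\frac1{5a}.\qquad∎$$

For $t<1$ we have $1+\gamma>2$ at every angle $\alpha<\pi/2$. With unrestricted energy, Theorem 7 therefore improves on the order of all these expansions. Any final time can be rescaled to $t=1/2$ without changing the sector.

## 4 Evaluation using matrix functions

Let $Y=[Y_1\ \cdots\ Y_m]$ and $\Gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. The augmented exponential of [9, Theorem 10] gives

$$\widehat X=\begin{bmatrix}I&0&0\end{bmatrix}\exp\left(t\begin{bmatrix}L&\sqrt2BY&0\\0&0&-\Gamma\\0&\Gamma&0\end{bmatrix}\right)\begin{bmatrix}X_0\\\mathbf 1\\0\end{bmatrix}.$$

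Only the law of $Y$ differs from that of the original method.

The infinite sum in (3.1) need not be simulated. In each noise component, the coefficients $(Y_k)_{k\in\mathcal K}$ of Theorem 7 have covariance $I+\mathsf C^T\mathsf C$, where $\mathsf C=(c_{jk})$ has rank at most $6R$. This correction is factored once, independently of $L$ and $B$. Each sample then needs at most $6R$ additional Gaussian vectors and $O(dmR)$ additional operations.

Large energy means that large terms cancel in (1.3). We therefore expect floating point evaluation to need a number of extra digits proportional to $\log V$. Theorem 6 shows that large energy cannot be avoided at the fastest rates.

## 5 A heat equation with additive noise

For space-time white noise, $\|B\|_F$ is not bounded as the mesh is refined. The factor $(|z|+\lambda_j)^{-1}$ in (2.4) handles this case.

**Corollary 10.** *Let $L$ be symmetric with eigenvalues $-a_r$, where $a_r\ge br^2$ for some $b>0$. The sampler of Theorem 7 with $\Lambda=\infty$ satisfies*

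$$\mathbb E\|X_t-\widehat X\|^2\le C\|B\|_2^2\,(bD)^{-1/2}.$$

*Proof.* By (2.4) and (3.3), for $a>0$,

$$\sum_{j\notin\mathcal K}|\varphi_j(-a)-\psi_j(-a)|^2\le C\min(D^{-1},a^{-1}).$$

Diagonalize $L$ in (3.2), and use $\sum_{r\ge1}\min(D^{-1},(br^2)^{-1})\le2(bD)^{-1/2}$. ∎

**Example.** Let $L$ be the finite difference Dirichlet Laplacian on $[0,1]$, with $\Delta x=1/(n+1)$, and let $B=\Delta x^{-1/2}I$. Then

$$a_r=4\Delta x^{-2}\sin^2(r\pi\Delta x/2)\ge4r^2.$$

With $\alpha=0$, $t<1$ and unrestricted energy, the discrete $L^2$ error satisfies

$$\Delta x\,\mathbb E\|X_t-\widehat X\|^2\le Cm^{-3/2}$$

for every mesh. The same calculation for plain truncation gives the bound $Cm^{-1/2}$.

## 6 Conclusions

For sectorial drift and a fixed time, we have determined the best order of accuracy available from the trigonometric $\varphi$ functions. Correlating the coefficients improves the worst-case mean square error from order $m^{-1}$ to order $m^{-1-\gamma}$. No choice of coefficients made independently of the equation does better. With polynomially bounded energy, the improvement is a factor of order $\log^\gamma m$.

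The results are asymptotic and assume exact arithmetic. We have not optimized the constants or performed numerical experiments, so the gain at moderate $m$ remains to be measured.

## References

1. B. Adcock, A. C. Hansen and A. Shadrin, A stability barrier for reconstructions from Fourier samples, *SIAM J. Numer. Anal.* 52 (2014).
2. J.-E. Andersson, Approximation of $e^{-x}$ by rational functions with concentrated negative poles, *J. Approx. Theory* 32 (1981).
3. M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.* 38 (2017).
4. S. Denisov, On the size of the polynomials orthonormal on the unit circle with respect to a measure which is a sum of the Lebesgue measure and $p$ point masses, people.math.wisc.edu/~denissov/point_masses.pdf.
5. T. Erdélyi, Inequalities for exponential sums, *Sb. Math.* 208 (2017); arXiv:1602.02315.
6. P. J. S. G. Ferreira and A. Kempf, Superoscillations: faster than the Nyquist rate, *IEEE Trans. Signal Process.* 54 (2006).
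7. J. Foster, T. Lyons and H. Oberhauser, An optimal polynomial approximation of Brownian motion, *SIAM J. Numer. Anal.* 58 (2020).
8. L. Grubišić and D. Kressner, On the eigenvalue decay of solutions to operator Lyapunov equations, *Systems Control Lett.* 73 (2014).
9. A. Koskela and S. D. Relton, Sampling of stochastic differential equations using the Karhunen–Loève expansion and matrix functions, arXiv:2004.05687.
10. H. Luschgy and G. Pagès, Expansions for Gaussian processes and Parseval frames, arXiv:0902.2563.
11. R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, *SIAM Rev.* 53 (2011).
12. C. Predescu and J. D. Doll, Optimal series representations for numerical path integral simulations, arXiv:physics/0209073.
13. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
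14. G. Szegő, Über einen Satz von A. Markoff, *Math. Z.* 23 (1925).

## Appendix A: Proofs

We use two standard facts from potential theory [13].

- **Bernstein's lemma.** A polynomial of degree at most $R$ that is bounded by $1$ on a fixed arc is bounded by $(C\max(1,|x|))^R$ everywhere, with $C$ depending on the arc. For $[-1,1]$, the bound $(2|x|+1)^R$ holds.
- **Two-constants theorem.** Suppose that $H$ is analytic on a disc, with $|H|\le A$ there and $|H|\le a\le A$ on a fixed interior segment. On each compact subset of the disc, $|H|\le A(a/A)^c$, where $c>0$ depends only on the geometry.

### Proof of Lemma 1

Let $E$ be the closure of $\Sigma\cap\{|z|\le\Lambda\}$ in the Riemann sphere. By (2.1), it suffices to bound the distance in $C(E)$ from $1$ to $(z-i\lambda)\mathcal Q_R$.

By Hahn–Banach duality, this distance equals $|\varrho(E)|$ for a complex measure $\varrho$ of total variation at most one that annihilates $(z-i\lambda)\mathcal Q_R$. Define

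$$F(\xi)=\int_E\frac{z-i\lambda}{z-\xi}\,d\varrho(z).$$

Then $F$ is analytic off $E$, has a zero of order at least $R$ at $i\sigma$, and satisfies $F(i\lambda)=\varrho(E)$.

The component of $\mathbb C\setminus\Sigma$ containing $i$ is a sector of opening $\gamma\pi$. Map it onto $\operatorname{Re}w>0$ by a rotated branch of $w=(\sigma/\xi)^{1/\gamma}$. The angle between $\xi$ and $\Sigma$ is $\vartheta=\gamma(\pi/2-|\arg w|)$, and $|z-\xi|\ge(|z|+|\xi|)\sin(\vartheta/2)$ for $z\in\Sigma$. Hence

$$|F(\xi)|\le C\frac{|w|}{\operatorname{Re}w}\max\Big(1,\frac\lambda{|\xi|}\Big).\tag{A.1}$$

Let $w_0$ be the image of $i\sigma$. It has modulus one, and $x_0=\operatorname{Re}w_0>0$ depends only on $t$ and $\alpha$. For $\tau\in[\sigma,\lambda]$, put $s=(\sigma/\tau)^{1/\gamma}\le1$. The image of $i\tau$ is $sw_0$, and $\lambda/|\xi|=(\lambda/\tau)(|w|/s)^\gamma$. Since $\gamma\le2$, (A.1) gives

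$$|(s/w)^3F|\le C\lambda/\tau\qquad\text{on }\operatorname{Re}w>sx_0/2.$$

In this half-plane, the Blaschke factor with zero $w_0$ has at $sw_0$ the squared modulus

$$1-\frac{s(2-s)x_0^2}{|x_0-i(1-s)\operatorname{Im}w_0|^2}\le1-sx_0^2.$$

The Schwarz lemma therefore yields

$$|F(i\tau)|\le C\frac\lambda\tau\exp\big(-cR(\sigma/\tau)^{1/\gamma}\big).\tag{A.2}$$

If $\lambda\le3\Lambda$, take $\tau=\lambda$ to finish the proof.

If $\lambda>3\Lambda$, put $H(\xi)=\xi F(\xi)/\lambda$. This function is analytic and bounded by $4$ on $|\xi|\ge3\Lambda/2$, including infinity. By (A.2),

$$|H|\le C\exp\big(-cR(\sigma/\Lambda)^{1/\gamma}\big)\qquad\text{on }i[2\Lambda,3\Lambda].$$

The two-constants theorem in the variable $\Lambda/\xi$ gives a bound of the same form on $|\xi|\ge3\Lambda$. Finally, $|H(i\lambda)|=|F(i\lambda)|$. ∎

### Proof of Lemma 2

We may assume that $\omega_\mu=1$: divide every $\omega_\nu$ by $\omega_\mu$, and at the end multiply $g_k$ by $\omega_\mu^{-k}$.

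Choose a polynomial $b$ of degree at most two with $b(1)=1$ and $b(\omega_\nu)=0$ for $\nu\ne\mu$. Define weights by

$$\sum_av_ax^a=b(x)^{2J}\,\frac{1+x+\dots+x^{N-1}}N.$$

They are supported on $0\le a<5N$, sum to one, and satisfy $|v_a|\le C^J/N$. For $\nu\ne\mu$, the zero of order $2J$ at $\omega_\nu$ gives

$$\sum_av_a\omega_\nu^aP(a)=0\qquad(\deg P<2J).\tag{A.3}$$

Put $h=\lfloor N/J\rfloor\ge N/(2J)$. Let $e_0,\dots,e_{J-1}$ be the Lagrange basis for the nodes $0,h,\dots,(J-1)h$. Define the $g_k$ by the identity

$$\sum_kg_k(\xi)f(k)=\sum_av_a\sum_{r=0}^{J-1}e_r(\xi-a)f(a+rh)\qquad\text{for all }f.$$

Only indices below $6N$ occur.

For $f=p$, the inner sum is $p(\xi)$. For $f(k)=\omega_\nu^kp(k)$, it is $\omega_\nu^a$ times a polynomial in $a$ of degree at most $2J-2$. The required identities follow from (A.3) and $\sum_av_a=1$.

For $|\xi|\le N$,

$$\sum_r\max_{0\le a<5N}|e_r(\xi-a)|\le\sum_r\frac{(7N/h)^{J-1}}{r!\,(J-1-r)!}\le\frac{(28J)^{J-1}}{(J-1)!}\le(28e)^J.$$

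Each $g_k$ contains at most one term for each $r$, so $|g_k(\xi)|\le C_0^J/N$. ∎

### Proof of Theorem 3

Write $\lambda=\lambda_j>\sigma$.

*Step 1: rational approximants.* For $\mu\in\mathcal I\setminus\{0\}$, take $q_\mu$ from Lemma 1, with $\Sigma=\mu S$ if $t<1$. Then $T_\mu(\rho_\lambda-q_\mu)$ is bounded by the right side of (2.4).

For $\mu=0$, put

$$r(z)=\Big(\frac z{z-i\sigma}\Big)^R,\qquad q_0(z)=\frac{1-r(z)/r(i\lambda)}{z-i\lambda}\in\mathcal Q_R.$$

Here $r(i\lambda)\ge1$. By (2.1), for $z\in S$,

$$|T_0(\rho_\lambda-q_0)(z)|\le\frac{C}{|z|+\lambda}\,e^{-2\kappa t|z|}\Big(\frac{|z|}{\kappa\sigma}\Big)^R\le\frac{C2^{-R}}{|z|+\lambda}.$$

The last step follows by maximizing over $|z|$, provided that $\eta\le\kappa^2t$, since $R\le\eta\ell\le\eta\sigma$.

Every $q_\mu$ is bounded by $C/\lambda$ on $[-\sigma,0]$ or on $[0,\sigma]$. It is also a polynomial of degree at most $R$ in $\sigma/(z-i\sigma)$. Put

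$$\beta=\frac{12\pi N}{\kappa\sigma}\le\frac{24\eta}\kappa,$$

and choose $\eta$ so that also $C_0\beta\le1/2$. Bernstein's lemma gives

$$|q_\mu(i\sigma+i\pi\xi)|\le(C_1/\beta)^R/\lambda\qquad(|\xi|=N),\tag{A.4}$$

where $C_1\ge1$ does not depend on $K$. Choose $K$ with $2^K\ge4C_0C_1$.

*Step 2: separation of the terms.* Fix $z\in S$ and put $f_\nu(\xi)=T_\nu\rho_{\sigma+\pi\xi}(z)$. By (2.1), $f_\nu$ is analytic and bounded by $C/(|z|+\sigma)$ on

$$|\xi|\le\kappa\sigma/(2\pi)=6N/\beta.$$

Let $J=KR$. On $|\xi|\le6N$, the Taylor polynomial of $f_\nu$ of degree $J-1$ has error at most $C\beta^J/(|z|+\sigma)$.

By (2.3), $2\varphi_{\ell+k}(z)=\sum_\nu e^{i\nu t\sigma}\omega_\nu^kf_\nu(k)$. Applying Lemma 2 for the index $\mu$ to the Taylor polynomials gives, for $|\xi|\le N$,

$$\Big|f_\mu(\xi)-2e^{-i\mu t\sigma}\sum_kg_k(\xi)\varphi_{\ell+k}(z)\Big|\le\frac{C(C_0\beta)^J}{|z|+\sigma}.\tag{A.5}$$

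*Step 3: assembly.* The points $\pm z$ lie outside the circle with center $i\sigma$ and radius $\pi N$. Since $q_\mu$ vanishes at infinity, Cauchy's formula gives

$$T_\mu q_\mu(z)=\frac12\oint_{|\xi|=N}q_\mu(i\sigma+i\pi\xi)f_\mu(\xi)\,d\xi.$$

Define

$$\Psi_\mu=e^{-i\mu t\sigma}\sum_k\Big(\oint_{|\xi|=N}q_\mu(i\sigma+i\pi\xi)g_k(\xi)\,d\xi\Big)\varphi_{\ell+k}.$$

By (A.4), (A.5) and $N\le\sigma\le\lambda$,

$$|T_\mu q_\mu(z)-\Psi_\mu(z)|\le\frac{C\sigma}{\lambda(|z|+\sigma)}\big(C_0C_12^{1-K}\big)^R\le\frac{C2^{-R}}{|z|+\lambda}.$$

The coefficients of $\Psi_\mu$ have modulus at most $2\pi C_0^{KR}(C_1/\beta)^R/\lambda\le(C\ell/N)^R/\lambda$.

By (2.3), $\psi=\frac12\sum_\mu e^{i\mu t\lambda}\Psi_\mu$ satisfies (2.4). The terms with $2^{-R}$ are absorbed because $\sigma\le\min(\lambda,\Lambda)$. Taking real parts of the coefficients replaces $\psi(z)$ by $\frac12(\psi(z)+\overline{\psi(\bar z)})$, which preserves both bounds.

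Finally, each $\Psi_\mu$ is the image of $q_\mu\in\mathcal Q_R$ under a linear map that does not depend on $j$. The real coefficient vectors therefore span a space of dimension at most $6R$. ∎

### Proof of Theorem 6

Put $R=\min(m,\log V)$ and $\Omega=\pi M$. We assume $\Lambda\ge K_2M$, where $K_2$ is chosen last. Since $R\ge\log m$, we have $D\ge K_2M$ for large $m$. The errors are nondecreasing in $\Lambda$, so it suffices to treat $\Lambda\le D$. Then

$$\theta=(D/\Lambda)^{1/\gamma}=R(M/\Lambda)^{1/\gamma}\in[1,m].$$

Choose a noise coordinate in which the coefficients $y_k$ satisfy $\sum_k\mathbb Ey_k^2\le V$, and let $W'$ be that coordinate of $W$. Identify $\mathbb R^2$ with $\mathbb C$. Let $L$ be multiplication by $z\in S$, and let $B$ send the chosen coordinate to $1$ and the others to $0$. Then $\mathcal F(L)=[z,\bar z]\subset S$, $\|L\|_2=|z|$ and $\|B\|_F=1$.

The centered parts of $X_t$ and $\widehat X$ are

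$$x(z)=\int_0^te^{(t-s)z}\,dW'_s,\qquad\Phi(z)=\sqrt2\sum_k\varphi_k(z)y_k.$$

From now on, $\|\cdot\|$ is the norm of $L^2(\mathbb P;\mathbb C)$. Both errors are at least

$$\epsilon=\sup_{z\in S,\ |z|\le\Lambda}\big(\|x(z)\|-\|\Phi(z)\|\big)^2.$$

We will show that $\Lambda\epsilon\ge e^{-C\theta}$, which proves the theorem because $\Lambda\le D$. We may assume $\Lambda\epsilon\le1$. Since $\|x(z)\|^2\le1/(2|\operatorname{Re}z|)$,

$$\|\Phi(z)\|\le C|z|^{-1/2}\qquad(z\in S,\ 0<|z|\le\Lambda).\tag{A.6}$$

*Step 1: a bound for the rational part.* By (2.2), $\Phi=P+e^{tz}Q$, where

$$P(z)=-\frac1{\sqrt2}\sum_ky_k\Big(\frac{e^{i\lambda_kt}}{z-i\lambda_k}+\frac{e^{-i\lambda_kt}}{z+i\lambda_k}\Big),\qquad Q(z)=\sqrt2\sum_k\frac{y_kz}{z^2+\lambda_k^2}.$$

Let $A=\max_{|z|=2\Omega}\|P(z)\|$. We claim that

$$\sqrt\Omega\,A\le e^{CR}.\tag{A.7}$$

The Cauchy–Schwarz inequality gives $A\le\sqrt{2mV}/\Omega\le\sqrt{V/\Omega}$. It remains to prove $\sqrt\Omega A\le C^m$.

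The function $e^{-tz}P+Q$ is entire, and $Q(\infty)=0$. Thus, for $|z|\ge3\Omega$,

$$Q(z)=-\frac1{2\pi i}\oint_{|w|=2\Omega}\frac{e^{-tw}P(w)}{z-w}\,dw,\qquad\|Q(z)\|\le2e^{2\Omega}A.\tag{A.8}$$

Choose $K_0\ge3$ with $(33K_0)^2e^{2-tK_0}\le1/4$, and let $I=[-2K_0\Omega,-K_0\Omega]$. For large $K_2$, (A.6) holds on $I$.

Let $m'\le m$ be the number of indices. The denominator $\prod_k(z^2+\lambda_k^2)$ of $P$ has modulus at most $(3K_0\Omega)^{2m'}$ on $I$, and at least $\Omega^{2m'}$ on $|z|=2\Omega$. The affine map of $I$ onto $[-1,1]$ sends this circle into the disc of radius $5$. Apply Bernstein's lemma to the numerator, after composing with linear functionals. This gives

$$A\le(33K_0)^{2m}\max_I\|P\|\le(33K_0)^{2m}\big(C\Omega^{-1/2}+2e^{(2-tK_0)\Omega}A\big).$$

Since $\Omega\ge m$, the coefficient of $A$ on the right is at most $1/2$. This proves (A.7).

By (A.7) and (A.8), there is a constant $K_1\ge3$ such that

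$$\|\Phi(z)-P(z)\|\le e^{-\kappa t|z|}\qquad(z\in S,\ |z|\ge K_1\Omega).\tag{A.9}$$

*Step 2: a bound near infinity.* Let $\Sigma=S$ if $t<1$, and $\Sigma=S\cup(-S)$ if $t=1$. In the second case $P$ is even. Put

$$p(y)=\sqrt\Lambda\,P(\Lambda/y),\qquad r=\Lambda/(K_1\Omega),$$

and take $K_2$ large enough that $r>4$.

The function $p$ is analytic on $|y|\le r$, with $p(0)=0$, and $u=\log\|p\|$ is subharmonic. By (A.7), the maximum principle and $\Lambda\le MR^\gamma$,

$$u\le CR\qquad(|y|\le r).$$

By (A.6) and (A.9),

$$u\le C+\tfrac12\log|y|\qquad(y\in\Sigma,\ 1\le|y|\le r).\tag{A.10}$$

Let $U=\max(0,\max_{|y|=1}u)$, so that $u\le U$ on the unit disc.

Each component of $\{|y|<r\}\setminus\Sigma$ has opening $\gamma\pi$. A rotated branch of $w=y^{1/\gamma}$ maps it onto the right half-disc of radius $r^{1/\gamma}$. We use two harmonic measures there.

- Let $h_1$ be the harmonic measure of $[-i,i]$ in the right half-plane. It equals $1/2$ on $|w|=1$.
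- Let $h_2=\frac4\pi\operatorname{Re}\arctan(wr^{-1/\gamma})$ be the harmonic measure of the arc of the half-disc. It satisfies $h_2\le\frac4\pi|w|r^{-1/\gamma}$, so $Rh_2\le C\theta|w|$.

Compare boundary values on $[-i,i]$, on the rest of the diameter, and on the arc. Since $u$ is bounded above, the maximum principle gives

$$u\le Uh_1+C+\tfrac\gamma2\log|1+w|+CRh_2.\tag{A.11}$$

On $|y|=1$, (A.10) and (A.11) yield $U\le U/2+C\theta$. Hence $U\le C\theta$. Using (A.10) and (A.11) again, we obtain

$$\|p(y)\|\le e^{C\theta}\qquad(|y|\le4).$$

*Step 3: comparison of the variances.* The scalar function

$$H(y)=\mathbb E[p(y)^2]+y/2$$

is analytic and bounded by $e^{C\theta}$ on $|y|<4$. Since $p(0)=0$, we have $H'(0)=1/2$.

For $y\in[-2,-1]$, the random variable $p(y)$ is real, so $H(y)=\|p(y)\|^2-|y|/2$. At $z=\Lambda/y$,

$$\Lambda\|x(z)\|^2=\frac{|y|}2(1-e^{2tz}).$$

The definition of $\epsilon$ and (A.9) therefore give

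$$|H(y)|\le C\big(\sqrt{\Lambda\epsilon}+e^{-c\Lambda}\big)\qquad(-2\le y\le-1).$$

Apply the two-constants theorem on $|y|\le1/2$, followed by Cauchy's estimate for $H'(0)$. Since $\theta\ge1$, this yields

$$\sqrt{\Lambda\epsilon}+e^{-c\Lambda}\ge e^{-C\theta}.$$

These constants do not depend on $K_2$. As $\theta\le M$ and $\Lambda\ge K_2M$, we can choose $K_2$ so that $e^{-c\Lambda}\le\frac12e^{-C\theta}$. It follows that $\Lambda\epsilon\ge e^{-C\theta}$, with a larger $C$. ∎
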